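# A Short Proof of the Beheshti–Dahleh Error Bounds for Long Data Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The Beheshti–Dahleh bounds on the error of a least-squares impulse response estimate are derived from one classical central limit theorem and three explicit choices of the unmodeled dynamics. We assume a stable system with no prior bound on its tail, an exciting input, model order $m=o(N)$, and independent noise with bounded fourth moments whose energy obeys the central limit theorem. For large data length $N$, the original bounds then hold with more than the claimed probability. Examples show that conditions on the data length, the input and the noise cannot be omitted.

## 1 Introduction

An identified model is useful for robust design only when its error can be assessed. Goodwin, Gevers and Ninness [7] do this with a stochastic description of the unmodeled dynamics. Beheshti and Dahleh [3] use the observed output error instead. Their main result, Theorem 1 of [3], bounds two impulse response errors with probability larger than $Q(\alpha)Q(\beta)$, where $Q(x)=\Pr(|Z|\le x)$ for a standard normal $Z$. The method is developed further in [4] and [10]. Confidence sets built from residuals also appear in the work of Li [8] and Baraud [1].

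The derivation in [3] treats the output error as Gaussian, inverts the resulting inequality, and optimizes over the unmodeled taps. It then applies a Gaussian quantile to the estimation error and multiplies the two probabilities. Details are referred to the report [2], which we have not seen. A proof along this route needs two normal approximations for noncentral quadratic forms, as well as control of their dependence. The second approximation can fail at fixed order, however long the record is.

We use neither the second approximation nor any independence between the two errors. We pick one point of the confidence interval and evaluate the optimization at three feasible vectors. This leaves so much room that Chebyshev's inequality finishes the proof. The only limit theorem needed concerns $\sum w_i^2$, and the asymptotic confidence improves to at least $(1+Q(\alpha))/2$.

Read as a statement about every data length, quasi-stationary input and white noise, the theorem of [3] is false (Section 5). We prove it, with its bounds unchanged, for large $N$ under the assumptions of Section 2. The proof also shows that the upper bounds are very conservative when the tail is unrestricted. Section 6 therefore adds a finite-sample result, with explicit error terms, for Gaussian noise and arbitrary prior restrictions on the tail. The separate formulas for i.i.d. inputs in Theorem 2 of [3] are not treated.

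## 2 Problem Statement

A causal linear time-invariant system, initially at rest, produces

$$y_n=\sum_{i=1}^n h_i u_{n-i+1}+w_n,\qquad n=1,\dots,N.$$

The sequences $h$ and $u$ are fixed, while the order $m\ge1$ may depend on $N$. Let $U$ be the $N\times N$ lower triangular Toeplitz matrix of the input. Write $U=[A\ \ B]$, where $A$ has $m$ columns. Split $h^N=(h_1,\dots,h_N)^T$ into its first $m$ taps $\theta$ and its tail $\Delta$. Then

$$Y=Uh^N+w=A\theta+B\Delta+w .$$

Put

$$A^+=(A^TA)^{-1}A^T,\qquad P=AA^+,\qquad G=I-P,\qquad C=(A^+)^TA^+ .$$

The least-squares estimate is $\hat\theta=A^+Y$. Vector norms are Euclidean and matrix norms are operator norms. We make three assumptions.

**(S)** The system has finite $H_\infty$ norm $H$, and $m/N\to0$.

**(U)** There are constants $\lambda,\Lambda>0$ such that, for large $N$,

$$\sum_{i\le N}u_i^2\le\Lambda N,\qquad A^TA\succeq\lambda N I,\qquad \|GB\|^2\ge\lambda N .$$

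**(W)** The $w_i$ are independent, with mean zero, known variance $\sigma^2>0$, and $Ew_i^4\le\mu$. The variance $s_N^2$ of $\|w\|^2$ satisfies $\liminf s_N^2/N>0$, and $(\|w\|^2-N\sigma^2)/s_N$ converges in law to $Z$.

For fixed $m$ and a quasi-stationary input, (U) reduces to persistent excitation of order $m$ (Section 5). By the classical central limit theorem, (W) holds for every centered i.i.d. noise with finite fourth moment and nonconstant $w_i^2$. No symmetry of the noise is required.

**Model Quality Evaluation.** The subspace impulse response error is $\|\hat\theta-\theta\|^2$, and the impulse response error is $\|\hat\theta-\theta\|^2+\|\Delta\|^2$. We show that, under (S), (U) and (W), the intervals of [3] contain both errors with probability larger than $Q(\alpha)Q(\beta)$ once $N$ is large.

## 3 Impulse Response Error and Output Error

We recall the construction in [3]. Fix $\alpha,\beta>0$. The quantities to be bounded are

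$$z_1=\|\hat\theta-\theta\|^2-\sigma^2\operatorname{tr}C,\qquad z_2=z_1+\|\Delta\|^2 .$$

The centered output error and the variance of its noise part are

$$X=\frac{\|GY\|^2-(N-m)\sigma^2}{N},\qquad v=\operatorname{var}\Big(\frac{w^TGw}{N}\Big).$$

They determine the interval

$$J=\Big\{\gamma\ge0:\ |X-\gamma|\le\alpha\sqrt{v+4\sigma^2\gamma/N}\Big\},$$

whose endpoints are called $Lg_m$ and $Ug_m$ in [3].

For a candidate tail $\delta\in\mathbb R^{N-m}$, define

$$g(\delta)=\frac{\|GB\delta\|^2}{N},\qquad m_c(\delta)=\|A^+B\delta\|^2,\qquad v_c(\delta)=4\sigma^2\|CB\delta\|^2 .$$

Call $\delta$ *feasible* if $g(\delta)\in J$. The constrained optimization of [3, Section 4.2], taken over all feasible tails, gives:

- $Lm_c$ and $Um_c$, the infimum and supremum of $m_c(\delta)$;
- $Lm_\Delta$ and $Um_\Delta$, the infimum and supremum of $\|\delta\|^2$;
- $Uv_c$, the supremum of $v_c(\delta)$.

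If no tail is feasible, we set these numbers to zero. Any other bounds valid for all feasible tails are wider, so Theorem 1 below covers them too. Finally, let

$$\rho=\beta\sqrt{Uv_c+\operatorname{var}(w^TCw)} .$$

## 4 Proof of The Bounds

We write $R_N=O_P(a_N)$ when $R_N/a_N$ is bounded in probability. By Chebyshev's inequality, this holds whenever $ER_N^2=O(a_N^2)$. Assumptions (S) and (U) give

$$\|h^N\|\le H,\qquad \|Uh^N\|\le H\sqrt{\Lambda N},\qquad \|A^+\|\le(\lambda N)^{-1/2}. \tag{1}$$

For symmetric $M$, independence of the noise gives

$$\operatorname{var}(w^TMw)=\sum_i M_{ii}^2\operatorname{var}(w_i^2)+2\sigma^4\sum_{i\ne k}M_{ik}^2\le2\mu\operatorname{tr}M^2. \tag{2}$$

### 4.1 Step One: One Point of The Interval

Set $\gamma=X+\alpha\sqrt v$, and let $\mathcal E$ be the event $\{\gamma\ge N^{-3/4}\}$. On $\mathcal E$ we have $\gamma\in J$, directly from the definition of $J$. We claim that

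$$\gamma-g(\Delta)=O_P(N^{-1/2}),\qquad \liminf_{N\to\infty}\Pr(\mathcal E)\ge\frac{1+Q(\alpha)}2. \tag{3}$$

Let $d=GB\Delta=GUh^N$. Then

$$X=\frac{\|d\|^2+2d^Tw}{N}+W,\qquad NW=(\|w\|^2-N\sigma^2)-(w^TPw-m\sigma^2).$$

By (2), the last bracket has mean square at most $2\mu m=o(N)$. Since $v=\operatorname{var}W$, assumption (W) yields

$$v\asymp 1/N,\qquad W/\sqrt v\to Z\ \text{ in law}. \tag{4}$$

Write $d^Tw=\|d\|\eta$ with $E\eta^2\le\sigma^2$, taking $\eta=0$ if $d=0$. The first part of (3) follows because $g(\Delta)=\|d\|^2/N$ and $\|d\|=O(\sqrt N)$ by (1).

Completing the square gives $\|d\|^2+2d^Tw\ge-\eta^2$, so

$$\gamma\ge W+\alpha\sqrt v-\eta^2/N .$$

After division by $\sqrt v$, both $\eta^2/N$ and $N^{-3/4}$ tend to zero in probability. Hence (4) gives $\liminf\Pr(\mathcal E)\ge\Pr(Z>-\alpha)$, which is the second part of (3).

### 4.2 Step Two: Three Feasible Tails

This step uses only linear algebra. We show that there is a constant $c>0$ such that, for large $N$, on $\mathcal E$,

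$$Lm_c=0,\qquad Um_c\ge cN\gamma,\qquad Uv_c\ge c\gamma,\qquad Lm_\Delta\le\|\Delta\|^2+\frac{|\gamma-g(\Delta)|}{\lambda}. \tag{5}$$

Let $u_j$ be the first nonzero input sample, and put $k=m+j-1$. Column $i$ of $U$ begins with $u_j$ in row $i+j-1$. Thus the range of $B$ consists exactly of the vectors whose first $k$ entries vanish, and it meets the range of $A$ only in $0$. Every nonzero $p$ in the range of $B$ therefore has $Gp\ne0$, and it yields a feasible tail through

$$B\delta=\frac{\sqrt{N\gamma}}{\|Gp\|}\,p,\qquad g(\delta)=\gamma. \tag{6}$$

*A tail with no bias.* The range of $B$ has dimension $N-k>m$, so it contains a nonzero $p$ with $A^Tp=0$. Hence $Lm_c=0$.

*A tail with large bias.* Let $p$ be the last column of $A$ with its first nonzero entry replaced by zero. In terms of coordinate vectors, $p=Ae_m-u_je_k$. This vector lies in the range of $B$, and for large $N$,

$$\|Gp\|\le|u_j|,\qquad \|A^+p\|\ge1-\frac{|u_j|}{\sqrt{\lambda N}}\ge\frac12,\qquad \|Cp\|\ge\frac{p^TCp}{\|p\|}\ge\frac1{4\sqrt{\Lambda N}} .$$

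By (6), $Um_c\ge N\gamma/(4u_j^2)$ and $Uv_c\ge\sigma^2\gamma/(4\Lambda u_j^2)$.

*A tail with small norm.* Put $\kappa=\|GB\|^2/N\ge\lambda$. A leading right singular vector of $GB$, scaled so that $g(\delta)=\gamma$, has $\|\delta\|^2=\gamma/\kappa$. Since $\|\Delta\|^2\ge g(\Delta)/\kappa$, the last inequality in (5) follows.

### 4.3 Step Three: Upper and Lower Bounds

**Theorem 1.** *Assume (S), (U) and (W), fix $\alpha,\beta>0$, and compute the bounds over all feasible tails as in Section 3. Let $\pi_N$ be the probability that both*

$$\max\{-\sigma^2\operatorname{tr}C,\ Lm_c-\rho\}\le z_1\le Um_c+\rho \tag{7}$$

*and*

$$\max\{-\sigma^2\operatorname{tr}C,\ Lm_c+Lm_\Delta-\rho\}\le z_2\le Um_c+Um_\Delta+\rho \tag{8}$$

*hold. Then $\liminf\pi_N\ge(1+Q(\alpha))/2$. In particular, $\pi_N>Q(\alpha)Q(\beta)$ for all sufficiently large $N$.*

*Proof.* By definition, $z_2\ge z_1\ge-\sigma^2\operatorname{tr}C$. The bias $b=A^+Uh^N-\theta$ and the tail $\Delta$ have bounded norm by (1). Moreover,

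$$z_1=\|b\|^2+2b^TA^+w+(w^TCw-\sigma^2\operatorname{tr}C)=\|b\|^2+O_P(N^{-1/2}),$$

because the two centered terms have variances at most $4\sigma^2\|b\|^2/(\lambda N)$ and $2\mu m/(\lambda N)^2$. Together with (3), this shows that with probability tending to one,

$$z_2\le cN^{1/4},\qquad z_1\ge-N^{-2/5},\qquad |\gamma-g(\Delta)|/\lambda\le N^{-2/5}. \tag{9}$$

Suppose that $\mathcal E$ and (9) both occur and that $N$ is large. By (5),

$$Um_c\ge cN^{1/4},\qquad \rho\ge\beta\sqrt c\,N^{-3/8}\ge2N^{-2/5}.$$

Thus $z_1\le z_2\le Um_c$, which gives both upper bounds. The lower bounds follow from $Lm_c=0$ and

$$z_1\ge-\rho,\qquad z_2=z_1+\|\Delta\|^2\ge Lm_\Delta-2N^{-2/5}\ge Lm_\Delta-\rho .$$

Now (3) gives $\liminf\pi_N\ge(1+Q(\alpha))/2>Q(\alpha)Q(\beta)$. ∎

**Asymptotic Behavior.** If $\alpha_N\to\infty$ and $\beta_N$ stays bounded away from zero, then $\pi_N\to1$. Indeed, on the event $\mathcal E$ for any fixed $\alpha$, increasing $\alpha$ or $\beta$ only widens the bounds.

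The proof also shows that $Um_c\ge cN^{1/4}$ on $\mathcal E$. The finite limits asserted after Theorem 1 of [3] therefore do not hold for the optimization over all feasible tails. To keep its upper bounds finite in the limit, the tail must be restricted.

## 5 Role of The Assumptions

**Quasi-Stationary Input.** Let $m$ be fixed, and suppose that $A^TA/N\to R\succ0$. The first two conditions of (U) are immediate. For the third, let $n=\lfloor N/2\rfloor$ and let $a$ be column $n+1$ of $U$. For large $N$ it is a column of $B$. Its first $n$ entries vanish, and $\|a\|^2/N\to R_{11}/2$.

The first $n$ rows $A_0$ of $A$ satisfy $A_0^TA_0/N\to R/2$, so eventually $A_0^TA_0\succeq A^TA/4$. Writing $Pa=Ax$, we obtain

$$\|Ga\|^2\ge\|A_0x\|^2\ge\|Pa\|^2/4 .$$

Hence $\|GB\|^2\ge\|Ga\|^2\ge\|a\|^2/5$, and (U) holds.

Theorem 1 also covers a random input that is independent of the noise and satisfies (U) almost surely. To see this, condition on the input and apply Fatou's lemma.

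**Uncorrelated Noise.** For fixed $m$, the nonnegative variable $w^TCw$ has mean $O(1/N)$, so Markov's inequality can replace (2) in Step Three. Independence is then used only to obtain (4). Thus, for fixed $m$, (W) may be replaced by the requirement that the noise be white, have finite fourth moments and satisfy (4). This is the normal approximation adopted in [3, Section 4.1], required only for $\Delta=0$.

**Failure for Short Records or Weak Inputs.** Take $u=(1,0,0,\dots)$, $m=1$, standard Gaussian noise, and $\alpha=\beta=3$. This input is quasi-stationary and gives $U=I$. Hence $Um_c=Uv_c=0$ and $z_1=w_1^2-1$. For every $N\ge2$,

$$\pi_N\le\Pr(w_1^2\le1+3\sqrt2)<Q(2.3)<0.98<Q(3)^2 .$$

So (U) cannot be omitted. Any finite part of this input can be continued to an input satisfying (U), so the restriction to large $N$ cannot be omitted either.

**Failure Without the Central Limit Condition.** Take independent random signs as the noise, $h=0$, $m=2$, and $\alpha=\beta=8$. Let the input repeat the pattern $1,1,1,-1$. Then $A^TA/N\to I$, and $T=\|Pw\|^2$ converges in law to $\chi^2_2$. Also $NX=2-T$, and $N^2v\le4$ by the equality in (2).

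If $t/N\in J$, then

$$t+T-2\le16\sqrt{1+t}\le65+t .$$

Consequently no tail is feasible when $T>67$. On that event $Nz_1\ge65-o(1)$, whereas $N(Um_c+\rho)\le16+o(1)$. The failure probability therefore has lower limit at least

$$\Pr(\chi_2^2>67)=e^{-33.5}>e^{-32}/5>1-Q(8)^2 .$$

The last inequality uses $1-Q(x)\le\sqrt{2/\pi}\,e^{-x^2/2}/x$. Thus independence and bounded moments alone do not suffice.

## 6 Gaussian Noise and Restricted Tails

Suppose that $\Delta$ is known to lie in a fixed set $\mathcal D$, and that only tails in $\mathcal D$ count as feasible. The vectors of Step Two may then be unavailable, and the confidence $Q(\alpha)Q(\beta)$ can fail. For $\mathcal D=\{0\}$, $m=1$ and Gaussian noise, the calculation in the first counterexample applies to every input with $A\ne0$.

For Gaussian noise, the route of [3] can instead be completed with explicit error terms. We use independence of orthogonal projections, as in [1], and the combination of Stein's method with Gaussian integration by parts, as in [5] and [9].

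**Theorem 2.** *Let the noise be i.i.d. $N(0,\sigma^2)$, let $A$ have rank $m<N$, and compute the bounds over the feasible tails in any fixed set $\mathcal D\ni\Delta$. Put $s^2=v_c(\Delta)+\operatorname{var}(w^TCw)$. Then (7) and (8) hold together with probability at least*

$$Q(\alpha)Q(\beta)-\frac5{\sqrt{N-m}}-\frac{6\sigma^2\|C\|}{s}.$$

Since $s^2\ge2\sigma^4\operatorname{tr}C^2$, the last term is at most $5\operatorname{cond}(A^TA)/\sqrt m$.

*Proof.* The variable $X$ has mean $g(\Delta)$ and variance $v+4\sigma^2g(\Delta)/N$. The variable $z_1$ has mean $m_c(\Delta)$ and variance $s^2$. If $X$ is within $\alpha$ standard deviations of its mean, then $\Delta$ is feasible. If also $z_1$ is within $\beta$ standard deviations of its mean, then (7) and (8) follow. These two events depend on $Gw$ and $Pw$ respectively, so they are independent.

Each event concerns a form $(B\Delta+w)^TM(B\Delta+w)$, with $M=G$ or $M=C$. Let $s_M$ be its standard deviation. After diagonalization, the standardized form is

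$$F=\sum_i l_i(\xi_i^2-1+2f_i\xi_i),\qquad \sum_i l_i^2(2+4f_i^2)=1,$$

where the $\xi_i$ are independent standard normals, the $f_i$ are constants, and $l=\max_i|l_i|=\sigma^2\|M\|/s_M$.

For bounded Lipschitz $\psi$, integration by parts in each $\xi_i$ gives

$$E[F\psi(F)]=E[\tau\psi'(F)],\qquad \tau=2\sum_i l_i^2(\xi_i+f_i)(\xi_i+2f_i).$$

Here $E\tau=1$ and $\operatorname{var}\tau=\sum_i l_i^4(8+36f_i^2)\le9l^2$.

Stein's equation $\psi'(t)-t\psi(t)=\mathbf 1_{\{|t|\le x\}}-Q(x)$, for $t\ne\pm x$, has a bounded Lipschitz solution with $|\psi'|\le2$ [6, Lemma 2.4]. Since $F$ has no atoms,

$$|\Pr(|F|\le x)-Q(x)|=|E[(1-\tau)\psi'(F)]|\le6l .$$

Finally, $s_G\ge\sigma^2\sqrt{2(N-m)}$ and $s_C=s$. Multiplying the two probabilities proves the claim. ∎

## 7 Conclusion

Under (S), (U) and (W), the bounds of Beheshti and Dahleh hold for long data records with more than the stated confidence. The reason is that the output error leaves room for tails whose effect on the estimate dominates the noise. This makes a normal approximation of the estimation error unnecessary, and it also makes the upper bounds conservative. With prior restrictions on the tail, the stated confidence can fail. For Gaussian noise, Theorem 2 bounds the loss.
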